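\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{bm}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\rm\textbf{Definition}}
\newtheorem{theorem}{\rm\textbf{Theorem}}
\newtheorem{lemma}{\rm\textbf{Lemma}}
\newtheorem{corollary}{\rm\textbf{Corollary}}
\newtheorem{assump}{\rm\textbf{Assumption}}
\newtheorem{remark}{\rm\textbf{Remark}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{{\LARGE \textbf{An Elementary Proof of Finite-Time Convergence for \\ Class 1 High Order Control Lyapunov-Barrier Functions}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao, Belta and Cassandras showed that a Class 1 High Order Control Lyapunov-Barrier Function (HOCLBF), which is built from fractional powers, brings an affine control system into a safe set within an explicit time. The controller must satisfy the HOCLBF constraint throughout, and the levels without fractional powers must start non-negative, as their design arranges. In this paper, we derive this theorem, for every relative degree and with the same bound, from the mean value theorem alone. No auxiliary differential equation is solved, and no comparison, invariance or stability theorem is used. The argument also gives their result on general HOCLBFs: forward invariance and, for positive gains and under their assumption excluding merely asymptotic growth, arrival in finite time. For Class 1 HOCLBFs we further obtain a time bound that needs no intermediate states, and we evaluate it for a unicycle.
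\end{abstract}

\section{Introduction}
\label{sec:intro}

Control barrier functions (CBFs) turn a requirement on the state of a system into an inequality on its input \cite{Ames2017}. Requirements of high relative degree are handled by exponential CBFs \cite{Nguyen2016} and by high order CBFs (HOCBFs) \cite{Xiao2019}, which pass the requirement through a chain of functions, or levels, until the input appears. For relative degree one, a fractional power in the inequality forces an initially violated requirement to become true in finite time \cite{Li2018}. This has been used to enforce temporal logic specifications \cite{Srinivasan2018}.

The High Order Control Lyapunov-Barrier Functions (HOCLBFs) of \cite{Xiao2021} combine these two constructions. The main result of that work, its Thm.~3, bounds the time that a system with a Class 1 HOCLBF needs to reach the safe set. Its Thm.~2 is a qualitative counterpart for general HOCLBFs. The bound is proved there by solving a scalar differential equation for each sign of the initial value, applying the comparison lemma \cite{Khalil2002}, and invoking the invariance theorem of \cite{Xiao2019}. The qualitative theorem also uses a result on control Lyapunov functions. Later approaches to deadlines replace the constraint by a different one \cite{Janani2025}, \cite{Li2026}, \cite{Gadginmath2026}, and we know of no second proof of the bound.

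Other proofs of the individual steps are available. Invariance is obtained from Brezis's theorem in \cite{Tan2021} and, for one level, from minimal solutions of non-Lipschitz comparison equations in \cite{Konda2019}. The shortest route to the bound that we can assemble from the literature applies the result of \cite{Li2018} at each level. That result is proved (see, e.g., \cite{Niu2020}) by passing the negative part of the barrier function to a finite-time stability theorem of the kind in \cite{Bhat2000}, which again rests on a comparison equation.

In this paper, we prove both theorems of \cite{Xiao2021} without these tools. A sign argument divides the time axis into phases, one per level, and one differentiation bounds the length of each phase. We state explicitly two conditions that the theorems need: the initialization chosen inside the proof of \cite[Thm.~3]{Xiao2021}, and positive gains for the arrival claim of \cite[Thm.~2]{Xiao2021}. Examples show that neither can be omitted.

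The descent through the levels is taken from \cite{Xiao2019}, \cite{Xiao2021}, and the use of negative parts from \cite{Li2018}, \cite{Niu2020}. Arguing from the last zero of a function is textbook calculus, and differentiating $V^{1-q}$ is the classical computation behind settling-time estimates such as those of \cite{Bhat2000}. Our contribution is to arrange these steps so that nothing else is required.

\section{Preliminaries}
\label{sec:pre}

\begin{definition}
({\it Extended class $\mathcal K$}) We say that $\beta:\mathbb R\to\mathbb R$ is of extended class $\mathcal K$ when it is continuous, strictly increasing and zero at the origin.
\end{definition}

We work with the system
\begin{equation}\label{eqn:affine}
\dot{\bm x}=f(\bm x)+g(\bm x)\bm u,\qquad \bm x\in\mathbb R^n,\quad \bm u\in U,
\end{equation}
whose solutions are assumed, as in \cite{Xiao2021}, to exist for all $t\ge0$.

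\subsection{High Order Control Lyapunov-Barrier Functions}

Let $b:\mathbb R^n\to\mathbb R$ have relative degree $m$, so that $\bm u$ first appears in its $m$th derivative along (\ref{eqn:affine}). Given gains $p_i\ge0$ and extended class $\mathcal K$ functions $\beta_i$, put $\psi_0:=b$ and
\begin{equation}\label{eqn:psi}
\psi_i:=\dot\psi_{i-1}+p_i\beta_i(\psi_{i-1}),\qquad i\in\{1,\dots,m\}.
\end{equation}
Only $\psi_m$ involves $\bm u$. The associated sets are
\begin{equation*}
C_i:=\{\bm x:\psi_{i-1}(\bm x)\ge0\},\qquad C:=C_1\cap\dots\cap C_m.
\end{equation*}

\begin{definition}\label{def:hoclbf}
({\it HOCLBF} \cite{Xiao2021}) The function $b$ is a HOCLBF if $\sup_{\bm u\in U}\psi_m(\bm x,\bm u)\ge0$ for every $\bm x$.
\end{definition}

We write $\psi_i(t)$ for the value of $\psi_i$ along a trajectory. A controller {\it satisfies the HOCLBF constraint} if
\begin{equation}\label{eqn:constraint}
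\psi_m(t)\ge0,\qquad\forall t\ge0.
\end{equation}
This presupposes that the time derivatives in (\ref{eqn:psi}) exist, which \cite[Def.~5]{Xiao2021} ensures by taking $\beta_i$ to be $m-i$ times differentiable. Fractional powers are not differentiable at zero, so we will work under a condition weaker than (\ref{eqn:constraint}).

\subsection{The Class 1 Design}
\label{sec:design}

Here $p_i>0$ and $\beta_i(r)=\sign(r)|r|^{q_i}$. The design of \cite{Xiao2021} picks $q_i\in(0,1)$ for $i=1,\dots,m_0$, where $m_0$ is the first $i\in\{1,\dots,m-1\}$ with $\psi_i(0)>0$, and $m_0=m$ if there is none. The remaining levels receive exponents $q_i\ge1$ and gains such that
\begin{equation}\label{eqn:init}
\bm x(0)\in C_j,\qquad\forall j\in\{m_0+1,\dots,m\}.
\end{equation}
This choice is made in the proof of \cite[Thm.~3]{Xiao2021}. It is possible because $\dot\psi_{j-1}(0)$ does not depend on $p_j$, so that $\psi_{j-1}(0)>0$ gives $\psi_j(0)>0$ for large $p_j$. If $m_0=m$, condition (\ref{eqn:init}) is empty.

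\section{Problem Formulation and Approach}
\label{sec:prob}

\begin{problem}[Reach and stay]
Given a trajectory of (\ref{eqn:affine}) satisfying (\ref{eqn:constraint}), show that it cannot leave $C$ and, for the Class 1 design, bound the time at which it enters $C$.
\end{problem}

Our approach is to follow only the {\it violations}
\begin{equation*}
V_i(t):=\max\{0,-\psi_{i-1}(t)\},\qquad i\in\{1,\dots,m\},
\end{equation*}
with $V_{m+1}:=0$. Thus $V_i(t)=0$ exactly when $\bm x(t)\in C_i$.

\begin{definition}\label{def:adm}
({\it Admissible trajectory}) A trajectory is admissible if, for each $i\in\{1,\dots,m\}$, $V_i$ is continuous and
\begin{equation}\label{eqn:V}
\dot V_i\le p_i\beta_i(-V_i)+V_{i+1}\quad\text{whenever }V_i>0.
\end{equation}
\end{definition}

{\it Every trajectory satisfying (\ref{eqn:constraint}) is admissible.} Indeed, $\psi_{i-1}(t)$ is differentiable, so $V_i$ is continuous. Where $V_i>0$, (\ref{eqn:psi}) reads $\dot V_i=p_i\beta_i(-V_i)-\psi_i$. Finally, $-\psi_i\le V_{i+1}$ holds by definition for $i<m$ and by (\ref{eqn:constraint}) for $i=m$.

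In (\ref{eqn:V}) and below, a statement about a derivative may have finitely many exceptional times. This is harmless, since the mean value theorem can be applied between them.

\section{Convergence under HOCLBFs}
\label{sec:main}

Fix an admissible trajectory. As in \cite{Xiao2021}, let
\begin{equation*}
t_i:=\min\{t\ge0:V_j(t)=0\ \ \forall j>i\},\quad i\in\{0,\dots,m\},
\end{equation*}
with $t_i=\infty$ if this closed set is empty. Then $0=t_m\le\dots\le t_0$, and $t_0$ is the first time at which $\bm x(t)\in C$.

\subsection{General HOCLBFs}

\begin{lemma}\label{lem:sign}
Let $w$ be continuous on $[a,c]$, with $w(a)\le0$ and $\dot w\le0$ wherever $w>0$. Then $w\le0$ on $[a,c]$.
\end{lemma}
\begin{proof}
Suppose $w(t)>0$, and let $s$ be the last zero of $w$ in $[a,t]$. Then $\dot w\le0$ on $(s,t)$, and the mean value theorem gives $w(t)\le w(s)=0$, a contradiction.
\end{proof}

The following is Assumption 1 of \cite{Xiao2021}. It is written there with $a=0$ and applied from the start of each step of a recursion. We need it only in Thm.~\ref{thm:general}(ii).

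\begin{assump}\label{asp:growth}
None of $\psi_0,\dots,\psi_{m-1}$ is both negative and strictly increasing on an entire half-line $[a,\infty)$.
\end{assump}

\begin{theorem}\label{thm:general}
(\cite[Thm.~2]{Xiao2021}) Every admissible trajectory, and hence every trajectory satisfying (\ref{eqn:constraint}), has the following properties.

(i) $V_j(t)=0$ whenever $j>i$ and $t\ge t_i$. In particular, $\bm x(t)\in C$ for all $t\ge t_0$, so $C$ is forward invariant.

(ii) If all $p_i>0$ and Assumption \ref{asp:growth} holds, then $t_0<\infty$.
\end{theorem}
\begin{proof}
(i) Let $t_i\le c<\infty$, and take $j=m,\dots,i+1$ in turn. At each step $V_{j+1}=0$ on $[t_i,c]$, so (\ref{eqn:V}) gives $\dot V_j\le0$ there wherever $V_j>0$. Since $V_j(t_i)=0$, Lem.~\ref{lem:sign} gives $V_j=0$ on $[t_i,c]$.

By (i), a zero of $V_i$ at a time $t\ge t_i$ forces $t\ge t_{i-1}$. Therefore, for every admissible trajectory,
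\begin{equation}\label{eqn:phase}
V_i>0\ \text{ and }\ \dot V_i\le p_i\beta_i(-V_i)\quad\text{on }(t_i,t_{i-1}).
\end{equation}

(ii) If $t_0=\infty$, then $t_i<\infty=t_{i-1}$ for some $i$. By (\ref{eqn:phase}), $\psi_{i-1}=-V_i$ is negative and strictly increasing on $(t_i,\infty)$, contrary to Assumption \ref{asp:growth}.
\end{proof}

\subsection{Class 1 HOCLBFs}

It remains to bound the lengths of the phases in (\ref{eqn:phase}).

\begin{theorem}\label{thm:time}
(\cite[Thm.~3]{Xiao2021}) Let $1\le m_0\le m$. Suppose, as in the Class 1 design, that (\ref{eqn:init}) holds and that $p_i>0$, $\beta_i(r)=\sign(r)|r|^{q_i}$ and $q_i\in(0,1)$ for $i\le m_0$. Then every admissible trajectory, and hence every trajectory satisfying (\ref{eqn:constraint}), enters $C$ at a finite time
\begin{equation}\label{eqn:bound}
t_0\le\sum_{i=1}^{m_0}\frac{V_i(t_i)^{1-q_i}}{p_i(1-q_i)}
\le\sum_{i=1}^{m_0}\frac{|\psi_{i-1}(t_i)|^{1-q_i}}{p_i(1-q_i)}
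\end{equation}
and remains in $C$ afterwards.
\end{theorem}
\begin{proof}
By (\ref{eqn:init}), $t_{m_0}=0$. Let $1\le i\le m_0$ with $t_i<\infty$. On $(t_i,t_{i-1})$, (\ref{eqn:phase}) gives
\begin{equation*}
\frac{d}{dt}V_i^{1-q_i}=(1-q_i)V_i^{-q_i}\dot V_i\le-p_i(1-q_i).
\end{equation*}
Since $V_i^{1-q_i}$ stays positive on this interval, the mean value theorem yields
\begin{equation*}
p_i(1-q_i)(t_{i-1}-t_i)\le V_i(t_i)^{1-q_i}.
\end{equation*}
In particular, $t_{i-1}<\infty$. Dividing by $p_i(1-q_i)$ and summing over $i=m_0,\dots,1$ gives (\ref{eqn:bound}), as $V_i\le|\psi_{i-1}|$. The trajectory remains in $C$ by Thm.~\ref{thm:general}(i).
\end{proof}

The last sum in (\ref{eqn:bound}) is the bound $t_{up}$ of \cite{Xiao2021}. It appears there without absolute values, which is equivalent for the exponents $q_i=1/k$, $k$ odd, treated in that work. We did not use $b(\bm x(0))<0$ or any Lipschitz property of the controller.

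\begin{remark}
({\bf Why no comparison equation is needed}) The equation $\dot y=-p\sign(y)|y|^q$ is not Lipschitz at $y=0$, so a comparison argument needs extra care exactly when a level becomes satisfied. Above, staying at zero is proved first, from the sign of $\beta_i$ alone. The fractional power is then used only on the open intervals in (\ref{eqn:phase}), where it is smooth.
\end{remark}

The next two remarks check that Def.~\ref{def:adm} also covers the ways in which \cite{Xiao2021} implements the constraint.

\begin{remark}
({\bf Switching}) To suppress chattering, \cite{Xiao2021} retunes levels that are already satisfied. At a time $s$ with $V_i(s)=\dots=V_m(s)=0$, the functions $p_j\beta_j$, $j\ge i$, are replaced in a way that keeps these values zero. Suppose there are finitely many switches, and that Def.~\ref{def:adm} holds, for the functions in force, on each of the closed intervals into which they divide $[0,\infty)$. The switch at $s$ does not alter $\psi_0,\dots,\psi_{i-1}$. The proof of Thm.~\ref{thm:general}(i), applied on each interval, keeps $V_i,\dots,V_m$ at zero after $s$. Hence the violations are continuous and satisfy (\ref{eqn:V}) with the original parameters, vacuously so at the retuned levels. Both theorems apply, with $C$ denoting the set currently in force.
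\end{remark}

\begin{remark}\label{rem:cross}
({\bf Crossing the boundary}) Let $m=2$, $p_1>0$ and $q_1\in(0,1)$, as in the simulations of \cite{Xiao2021}. Then
\begin{equation*}
\psi_2=\ddot b+p_1q_1|b|^{q_1-1}\dot b+p_2\beta_2(\psi_1)
\end{equation*}
is singular at $b=0$. If $b$ is $C^2$ along the trajectory, it suffices to impose $\psi_2\ge0$ when $b\ne0$. Indeed, $V_1$ and $V_2$ are continuous, and (\ref{eqn:V}) is in doubt only at times $s>0$ with $b(s)=0$ and $\dot b(s)=\psi_1(s)<0$. No such time exists, since at nearby times we would have $b\ne0$ and $\psi_2\to-\infty$.
\end{remark}

\subsection{Deadlines for Temporal Logic Satisfaction}

The bound (\ref{eqn:bound}) involves the states $\bm x(t_i)$, which are not known in advance, a drawback discussed in \cite{Xiao2021}, \cite{Janani2025}. Lem.~\ref{lem:sign} removes them through a threshold argument like the one used for uniform stability in \cite{Tan2021}.

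\begin{corollary}\label{cor:apriori}
Under the hypotheses of Thm.~\ref{thm:time}, set $M_{m_0+1}:=0$ and
\begin{equation*}
M_i:=\max\{V_i(0),(M_{i+1}/p_i)^{1/q_i}\},\quad i=m_0,\dots,1.
\end{equation*}
Then every admissible trajectory satisfies
\begin{equation*}
t_0\le\bar t:=\sum_{i=1}^{m_0}\frac{M_i^{1-q_i}}{p_i(1-q_i)}.
\end{equation*}
\end{corollary}
\begin{proof}
By Thm.~\ref{thm:general}(i), $V_{m_0+1}\equiv0$. Suppose $V_{i+1}\le M_{i+1}$ at all times. Wherever $V_i>M_i$, (\ref{eqn:V}) gives $\dot V_i\le-p_iM_i^{q_i}+M_{i+1}\le0$. Lem.~\ref{lem:sign} with $w=V_i-M_i$ then shows that $V_i\le M_i$ at all times. Substitute these bounds in (\ref{eqn:bound}).
\end{proof}

The Signal Temporal Logic formula $\mathcal G_{[t_a,t_b]}(b\ge0)$ asks that $b\ge0$ throughout $[t_a,t_b]$, and $\mathcal F_{[t_a,t_b]}(b\ge0)$ asks this at some time in $[t_a,t_b]$. In the setting of Cor.~\ref{cor:apriori}, the first holds if $\bar t\le t_a$ and the second holds if $\bar t\le t_b$.

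\section{Case Study}
\label{sec:case}

\subsection{Finite-Time Convergence of a Unicycle}

We take the example of \cite{Xiao2021}: $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=u$, with $v=1.732$, $b=16-x^2-y^2$ and initial state $(0,-7.7,\pi/4)$. Then $m=2$, $\psi_0(0)=-43.29$ and $\dot\psi_0(0)\approx18.861$.

For $p_1=5$ and $q_1=1/3$ we have $\psi_1(0)\approx1.304$. Thus $m_0=1$ and $\bar t=0.3\cdot43.29^{2/3}<3.70$.

For $p_1=6$, $p_2=2$ and $q_1=q_2=1/3$ we have $\psi_1(0)\approx-2.207$. Thus $m_0=2$, and (\ref{eqn:bound}) depends on the unknown state $\bm x(t_1)$. Cor.~\ref{cor:apriori} gives $M_2\approx2.207$, $M_1=43.29$ and
\begin{equation*}
\bar t=\tfrac14M_1^{2/3}+\tfrac34M_2^{2/3}<4.36.
\end{equation*}
In both cases, by Remark \ref{rem:cross}, any continuous control with $\psi_2\ge0$ whenever $b\ne0$ satisfies $\mathcal G_{[5,6]}(b\ge0)$. Whether such a control exists within given bounds is a separate question.

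\subsection{Role of the Hypotheses}

{\bf Positive gains:} The definition in \cite{Xiao2021} permits $p_i=0$, but Thm.~\ref{thm:general}(ii) can then fail. Take $\dot x=u\in[-1,0]$, $b=x$ and $p_1=0$. The trajectory $x\equiv-1$ satisfies (\ref{eqn:constraint}) and Assumption \ref{asp:growth}, and it never reaches $C$.

{\bf Initialization:} Take the triple integrator $\dddot b=u$ with all $p_i=1$, $q_1=1/3$ and $q_2=q_3=1$. Along $b=-e^{-3t}$,
\begin{equation*}
\psi_1=3e^{-3t}-e^{-t},\quad\psi_2=-6e^{-3t},\quad\psi_3=12e^{-3t}.
\end{equation*}
Here $m_0=1$ and (\ref{eqn:constraint}) holds, yet $b<0$ forever. So (\ref{eqn:init}) cannot be dropped from Thm.~\ref{thm:time}.

{\bf Continuity:} For $m=3$, it is not enough to impose the constraint only where it is defined. Take the triple integrator with $u=0$, all $p_i=1$, $q_1=q_2=1/3$ and $q_3=1$. Let $b=-\tau^2$, where $\tau=t-s$ and $s>0$ is small. As $\tau\to0$,
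\begin{align*}
\psi_1&=-2\tau-|\tau|^{2/3},\\
\psi_2&=-\tfrac23\sign(\tau)|\tau|^{-1/3}+O(1),\\
\psi_3&=\tfrac29|\tau|^{-4/3}+O(|\tau|^{-7/9}).
\end{align*}
Thus $\psi_3>0$ for all small $\tau\ne0$, but the state leaves $C_3$ at $\tau=0$. At that instant $\psi_3$ is undefined and $V_3$ is discontinuous, so both (\ref{eqn:constraint}) and Def.~\ref{def:adm} exclude this trajectory.

\section{Conclusion}
\label{sec:conc}

We have derived the invariance and convergence theorems for HOCLBFs from the mean value theorem. Along an admissible trajectory, a level that is satisfied together with all higher levels stays satisfied. For the Class 1 design, a power of the highest remaining violation decreases at least at a fixed rate, which gives the bound of \cite{Xiao2021} and a bound in terms of the initial state. As in \cite{Xiao2021}, these results assume that the constraint can be met. Securing this under tight control bounds is left for future work.

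\begin{thebibliography}{99}

\bibitem{Ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. {\it IEEE Trans. on Automatic Control}, 62(8):3861--3876, 2017.

\bibitem{Bhat2000}
S.~P. Bhat and D.~S. Bernstein. Finite-time stability of continuous autonomous systems. {\it SIAM J. on Control and Optimization}, 38(3):751--766, 2000.

\bibitem{Gadginmath2026}
D.~Gadginmath, A.~Allibhoy, and F.~Pasqualetti. Constricting tubes for prescribed-time safe control. arXiv:2603.17003, 2026.

\bibitem{Janani2025}
Janani S~K, M.~Tayal, and S.~Kolathaya. Prescribed time higher order control Lyapunov-barrier functions. arXiv:2507.13888, 2025.

\bibitem{Khalil2002}
H.~K. Khalil. {\it Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{Konda2019}
R.~Konda, A.~D. Ames, and S.~Coogan. Characterizing safety: Minimal control barrier functions from scalar comparison systems. arXiv:1908.09323, 2019.

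\bibitem{Li2026}
A.~Li, Y.~Chen, C.~G. Cassandras, and W.~Xiao. Finite-time convergent control barrier functions with feasibility guarantees. arXiv:2603.22445, 2026.

\bibitem{Li2018}
A.~Li, L.~Wang, P.~Pierpaoli, and M.~Egerstedt. Formally correct composition of coordinated behaviors using control barrier certificates. In {\it Proc. of IEEE/RSJ Int. Conf. on Intelligent Robots and Systems}, 2018.

\bibitem{Nguyen2016}
Q.~Nguyen and K.~Sreenath. Exponential control barrier functions for enforcing high relative-degree safety-critical constraints. In {\it Proc. of the American Control Conference}, pages 322--328, 2016.

\bibitem{Niu2020}
L.~Niu and A.~Clark. Control barrier functions for abstraction-free control synthesis under temporal logic constraints. arXiv:2007.13925, 2020.

\bibitem{Srinivasan2018}
M.~Srinivasan, S.~Coogan, and M.~Egerstedt. Control of multi-agent systems with finite time control barrier certificates and temporal logic. In {\it Proc. of IEEE Conf. on Decision and Control}, pages 1991--1996, 2018.

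\bibitem{Tan2021}
X.~Tan, W.~Shaw Cortez, and D.~V. Dimarogonas. High-order barrier functions: Robustness, safety and performance-critical control. arXiv:2104.00101, 2021.

\bibitem{Xiao2019}
W.~Xiao and C.~Belta. Control barrier functions for systems with high relative degree. In {\it Proc. of IEEE Conf. on Decision and Control}, pages 474--479, 2019.

\bibitem{Xiao2021}
W.~Xiao, C.~A. Belta, and C.~G. Cassandras. High order control Lyapunov-barrier functions for temporal logic specifications. arXiv:2102.06787, 2021.

\end{thebibliography}

\end{document}
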